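# The Price of an Unknown Eigenbasis: Sample Complexity and Spectral Crowding

Claude

*Autonomous unpublished manuscript*

## Abstract

If the eigenbasis of a quantum state $\rho$ is known, each copy of $\rho$ yields one classical sample from its spectrum $\alpha$. We ask how many copies such a sample costs when the eigenbasis is unknown. For a task that takes $n$ classical samples, we show that the cost is governed by the *crowding* of the spectrum,

$$\kappa_n(\alpha)=\max_{t\ge 0}\sum_j \frac{\min\{1,n\alpha_j\}}{1+|t-\sqrt{n\alpha_j}|}.$$

- Every label-invariant tester or real-valued estimator that uses $n$ samples from $\alpha$ can be matched, up to a constant factor in the error, with $O(n\,\kappa_n(\alpha))$ copies of $\rho$. The overhead is at most $O(d)$ in dimension $d$, and it is constant for well-separated spectra.
- The bound is optimal up to a constant factor as a function of $n$ and $\kappa$.
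- For constant $0<q<1$ and constant additive error, $\operatorname{tr}(\rho^q)$ can be estimated with $O(d^{1+1/q}/\log d)$ copies.

The estimator is an explicit unbiased function of the outcome of weak Schur sampling. We bound its variance by an expansion over Eulerian multigraphs.

## 1 Introduction

A unitarily invariant property of a quantum state is a symmetric property of its spectrum. Every such quantum problem therefore has a classical counterpart, in which one receives independent samples from the spectrum. The quantum problem is at least as hard, because classical samples are copies of a diagonal state.

The traces of powers $\operatorname{tr}(\rho^q)$ show how differently the two problems can compare. Chen, Liu, and Wang [CLW25] gave estimators with additive error $\varepsilon$ and the following sample complexities:

- $\widetilde O(1/\varepsilon^2)$ for $q>2$;
- $\widetilde O(\varepsilon^{-2/(q-1)})$ for $1<q<2$;
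- $O((d/\varepsilon)^{2/q})$ for $0<q<1$.

Up to logarithms, the first bound equals the classical complexity [JVHW15], and the second is its square when $q<3/2$. Chen and Wang [CW26] improved the third to $O(d^{1+1/q}/\varepsilon^{1/q})$ for $q\le 1/2$, which is about $d$ times the classical complexity. Wang [Wan26] proved nearly matching lower bounds.

Each of these bounds has its own analysis. In this paper we ask for a general rule: **for a given spectrum, how many copies of $\rho$ suffice to replace $n$ classical samples, whatever the task?**

The best general answer we know in the literature is $O(nd^2)$. One learns the spectrum to squared Hellinger error $O(1/n)$ by [OW17] and samples from the estimate. We replace the factor $d^2$ by $\kappa_n(\alpha)\le d$.

### 1.1 Main Results

An *$n$-sample statistic* is a function $f$ of $n$ samples from $[d]$ that is unchanged by reordering the samples or relabeling the symbols. It takes values in the unit ball of a real separable Hilbert space. An example is the acceptance probability of a label-invariant tester. We write $\mathbb E_\alpha f$ for its mean on samples from $\alpha$.

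**Upper bound.**

**Theorem 1.1** (Informal version of Theorem 3.1). *There is a universal constant $C$ with the following property. For every $n$-sample statistic $f$ and every $N>n$, there is an estimator $\hat f$ that uses at most $2N$ copies of $\rho$ and satisfies*

$$\mathbb E\,\|\hat f-\mathbb E_\alpha f\|^2\le \frac{C\,n\,\kappa_n(\alpha)}{N}$$

*for every state $\rho$ whose spectrum satisfies $N\ge Cn\kappa_n(\alpha)$.*

The estimator needs no information about $\alpha$. Corollary 5.1 uses it to convert classical testers and estimators into quantum ones.

To interpret $\kappa_n$, note that $n$ samples determine each $\sqrt{n\alpha_j}$ to within $O(1)$. So $\kappa_n$ is a smoothed count of the largest group of eigenvalues that $n$ samples see but cannot tell apart. Table 1 gives examples.

| Spectrum | Sufficient number of copies |
|---|---|
| Arbitrary, of rank at most $d$ | $O(n\min\{n,d\})$ |
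| $\alpha_j\propto j$ for $j\in[d]$ | $O(n+d^{3/2}\sqrt n\log d)$ |
| $\alpha_j\propto 2^{-j}$, in any dimension | $O(n)$ |
| Fixed, with nonzero eigenvalues of multiplicity at most $m$, as $n\to\infty$ | $O(nm)$ |

*Table 1: Copies of $\rho$ that replace $n$ classical samples.*

**Lower bound.**

**Theorem 1.2** (Informal version of Theorem 4.1). *For every sufficiently large $k$ and every $n\ge k$, there are two spectra with $\kappa_n\le k$ that can be distinguished with $n$ classical samples but require $\Omega(nk)$ copies.*

**Traces of powers.** Applying Theorem 1.1 to the classical estimators of [JVHW15] gives the bounds in Table 2.

| Order | Prior upper bound | This work (Corollary 5.2) |
|---|---|---|
| $0<q\le\frac12$, $\ \varepsilon\ge d^{-O(1)}$ | $O(d^{1+1/q}/\varepsilon^{1/q})$ [CW26] | $O\big(d^{1+1/q}/(\varepsilon^{1/q}\log d)\big)$ |
| $\frac12<q<1$, constant $\varepsilon$ | $O(d^{1+1/q})$ [CW26] | $O(d^{1+1/q}/\log d)$ |
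| $1<q<\frac32$ | $O(\varepsilon^{-2/(q-1)}\log\frac1\varepsilon)$ [CLW25] | $O(\varepsilon^{-2/(q-1)}/\log^2\frac1\varepsilon)$ |

*Table 2: Sample complexity of estimating $\operatorname{tr}(\rho^q)$.*

The lower bound $\widetilde\Omega(d^{1+1/q}/\varepsilon^{1/q})$ of [Wan26] shows that the worst-case overhead $O(d)$ is optimal up to logarithmic factors.

### 1.2 Techniques

**Upper bound.** After Poissonization, $\mathbb E_\alpha f$ is the value at $X=n\rho$ of an entire, conjugation-invariant matrix function $F$. The variance of its unbiased estimator is a weighted sum of squared Taylor coefficients of $F$ at $X$. This is Hoeffding's decomposition [Hoe48]; quantum versions appear in [GB10, BOW19].

In the eigenbasis of $\rho$, the Taylor coefficients are indexed by directed multigraphs on the eigenvalues. We bound their sum in three steps.

1. Invariance under diagonal unitaries forces every component of the multigraph to be Eulerian.
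2. Cauchy's estimate bounds the contribution of a connected multigraph. A matrix entry that joins two distant eigenvalues can be large without moving the spectrum much, and this produces the denominator in $\kappa_n$. The proof uses a similarity transformation in the spirit of Schrieffer and Wolff [SW66].
3. Components supported on large eigenvalues act on the classical experiment as local mean-zero functions. Their approximate orthogonality makes the overhead a maximum over locations in the spectrum rather than a sum. The bookkeeping resembles that of polymer expansions [KP86].

**Lower bound.** We use the hard instance that [CLW25] constructed for $0<q<1$, with different parameters.

### 1.3 Related Work

Unbiased estimators based on weak Schur sampling were analyzed for integer powers in [AISW20, BOW19]. The function $F$ here is an arbitrary bounded statistic's mean, so those fixed-degree variance calculations do not suffice.

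Classical moment matching was adapted to spectrum estimation in [PSTW26, BST26], and nearly quadratic lower bounds for that problem were proved in [FOW26, Wan26]. For a fixed spectrum with distinct positive eigenvalues, local asymptotic normality [KG09] shows that the unknown eigenbasis costs nothing in the limit. Up to a constant factor, Theorem 1.1 gives a finite-sample statement of this kind that also covers degenerate spectra.

### 1.4 Discussion

Theorem 1.2 shows optimality in terms of $n$ and $\kappa$, but not for each individual spectrum. We also make no claim about the running time of the classical post-processing. We leave the following questions.

1. Is the worst-case overhead in dimension $d$ equal to $\Theta(d/\log d)$? Proposition 4.2 shows that our estimator does not achieve this.
2. Can $\kappa_n(\alpha)$ be estimated up to a constant factor from $O(n\kappa_n(\alpha))$ copies?
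3. Can the same number of copies produce a sample of the sorted classical histogram, with small total variation error?

## 2 Preliminaries

### 2.1 Notations

Let $\rho$ have spectrum $\alpha=(\alpha_1,\dots,\alpha_d)$. The analysis is carried out in an eigenbasis of $\rho$. We set

$$\nu=\frac nN,\qquad x_i=n\alpha_i,\qquad a_i=\sqrt{x_i},\qquad u_i=\min\{1,x_i\},\qquad \Delta_{ij}=|a_i-a_j|,$$

and $X=\operatorname{diag}(x)$, $A=\operatorname{diag}(a)$, $\kappa=\kappa_n(\alpha)$. For a vector or matrix $m$ of nonnegative integers, $|m|$ is the sum of its entries and $m!$ is the product of their factorials. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C_1,C_2,\dots$ are universal.

**Fact 2.1.** *We have $\frac12\le\kappa\le\sum_j u_j\le\min\{n,\operatorname{rank}\rho\}$. Moreover, for all $i$ and $k$,*

$$\sum_j\frac{u_j}{1+\Delta_{ij}}\le\kappa,\qquad \sum_{j:\,x_j\le k}u_j\le(1+\sqrt k)\,\kappa.$$

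*Proof.* For the lower bound, take $t=a_j$ if some $x_j\ge1$, and $t=0$ otherwise. The upper bounds on $\kappa$ are immediate. The displayed inequalities follow by taking $t=a_i$ and $t=0$. ∎

### 2.2 Poissonization

For $z\in\mathbb C$ and $m\in\mathbb N=\{0,1,\dots\}$, let $\operatorname{Poi}_z(m)=e^{-z}z^m/m!$. Summing exponential series gives, for $x>0$,

$$\sum_m\operatorname{Poi}_z(m)=1,\qquad \sum_m|\operatorname{Poi}_z(m)|=e^{|z|-\operatorname{Re}z},\qquad \sum_m\frac{|\operatorname{Poi}_z(m)|^2}{\operatorname{Poi}_x(m)}=e^{|z-x|^2/x}.\tag{1}$$

Given an $n$-sample statistic $f$, define $\tilde f$ on histograms $m\in\mathbb N^d$ as follows. If $|m|<n$, set $\tilde f(m)=0$. Otherwise, average $f$ over a uniformly random subsample of size $n$, and divide by $\Pr[\operatorname{Poi}_n\ge n]\ge\frac12$. Then $\tilde f$ is symmetric, $\|\tilde f\|\le2$, and its mean under

$$P=\operatorname{Poi}_{x_1}\otimes\dots\otimes\operatorname{Poi}_{x_d}$$

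is exactly $\mathbb E_\alpha f$.

Let $V\subseteq[d]$, and let $W\in\mathbb C^{V\times V}$ have eigenvalues $(\mu_i)_{i\in V}$. Define $\Phi_V(W)$ to be the complex measure $\bigotimes_{i\in V}\operatorname{Poi}_{\mu_i}$ on $\mathbb N^V$, averaged over permutations of the coordinates. Each of its entries is $e^{-\operatorname{tr}W}$ times a symmetric polynomial in the eigenvalues, and so is entire in $W$. By (1), $\Phi_V(W)$ has total mass $1$ and locally bounded $\ell^1$ norm. Hence

$$F(W)=\sum_{m\in\mathbb N^d}\tilde f(m)\,\Phi_{[d]}(W)(m)\tag{2}$$

is entire and invariant under conjugation, and $F(X)=\mathbb E_\alpha f$.

### 2.3 Weak Schur sampling

Weak Schur sampling on $L$ copies measures the isotypic projectors $\Pi_\lambda$ of $(\mathbb C^d)^{\otimes L}$, where $\lambda\vdash L$ has at most $d$ rows. An operator that commutes with all permutations of the copies and with the $L$-th tensor power of every unitary is a linear combination of the $\Pi_\lambda$.

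Put $\ell_i=\lambda_i+d-i$ and $\operatorname{Van}(y)=\prod_{i<j}(y_i-y_j)$. If $W$ has eigenvalues $y$, then Schur–Weyl duality and the Frobenius dimension formula give

$$\frac{\operatorname{tr}(\Pi_\lambda W^{\otimes L})}{L!}=\frac{\operatorname{Van}(\ell)}{\ell!}\,s_\lambda(y),\qquad s_\lambda(y)=\frac{\det(y_i^{\ell_j})}{\operatorname{Van}(y)}.\tag{3}$$

Let $\mathrm{SW}^j_r$ be the outcome distribution for $j$ copies of a maximally mixed state of rank $r$. Let $\mathrm{Planch}(j)$ be the Plancherel distribution.

**Lemma 2.2** ([CHW07, Lemma 6]). *If $j\le r$, then $\|\mathrm{SW}^j_r-\mathrm{Planch}(j)\|_1\le\sqrt2\,j/r$.*

### 2.4 Perturbation of Hermitian matrices

**Lemma 2.3** ([Kah75]). *Let $Y$ be Hermitian with eigenvalues $y_1\ge y_2\ge\cdots$, and let $E$ be any matrix of the same size. If the eigenvalues $z_j$ of $Y+E$ are listed by decreasing real part, then $\sum_j|z_j-y_j|^2\le2\|E\|_F^2$.*

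## 3 Upper Bound

> **Algorithm 1.** $\texttt{Transfer}(\rho,f,N)$
>
> 1. Set $\nu=n/N$ and draw $L\sim\operatorname{Poi}_N$.
> 2. Perform weak Schur sampling on $\rho^{\otimes L}$ to obtain $\lambda$, and set $\ell_i=\lambda_i+d-i$.
> 3. Return
> $$T(\lambda)=\sum_{0\le m\le\ell}\tilde f(m)\,\nu^{|m|}(1-\nu)^{L-|m|}\prod_{i=1}^d\binom{\ell_i}{m_i}\,\frac{\operatorname{Van}(\ell-m)}{\operatorname{Van}(\ell)}.$$

**Theorem 3.1.** *There is a universal constant $C$ such that, if $N\ge Cn\kappa_n(\alpha)$, the output of Algorithm 1 satisfies*

$$\mathbb E\,T=F(X)=\mathbb E_\alpha f,\qquad \mathbb E\,\|T-F(X)\|^2\le\frac{Cn\kappa_n(\alpha)}N.$$

To obtain Theorem 1.1, return $0$ without measuring whenever $L>2N$. By Chebyshev's inequality, this adds at most $1/N$ to the mean squared error.

The proof of Theorem 3.1 uses only that $\tilde f$ is symmetric and bounded by $2$. It needs four lemmas.

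### 3.1 A formula for the variance

Write the Taylor expansion of $F$ at $X$ as

$$F(X+G)=\sum_{M\in\mathbb N^{d\times d}}c_M\,G^M,\qquad G^M=\prod_{i,j}G_{ij}^{M_{ij}}.$$

Define

$$\deg_M(i)=\sum_jM_{ij},\qquad w_M=\nu^{|M|}\,M!\prod_ix_i^{\deg_M(i)}.$$

**Lemma 3.2.** *For every $N>n$, we have $\mathbb E\,T=F(X)$ and $\mathbb E\,\|T\|^2=\sum_Mw_M\|c_M\|^2$.*

*Proof.* By summing over coordinates, we may assume that $\tilde f$ is real-valued.

Let $F_k$ be the homogeneous part of $F$ of degree $k$. Expanding it in Schur polynomials gives $F_k(W)=\operatorname{tr}(O_kW^{\otimes k})$, where $O_k$ is a real combination of isotypic projectors. On $L$ copies, consider the observable

$$U=\sum_{k\le L}\nu^kk!\sum_{S\subseteq[L],\,|S|=k}O_k^{(S)},$$

where $O_k^{(S)}$ acts on the copies in $S$. It acts as a scalar $U(\lambda)$ on the range of $\Pi_\lambda$.

We first check that $U(\lambda)=T(\lambda)$. Summing $\operatorname{tr}(U\operatorname{diag}(y)^{\otimes L})/L!$ over $L$ and using (3) gives the identity of formal power series

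$$\sum_\lambda U(\lambda)\frac{\operatorname{Van}(\ell)}{\ell!}s_\lambda(y)=e^{\sum_iy_i}F(\nu\operatorname{diag}(y))=e^{(1-\nu)\sum_iy_i}\sum_m\tilde f(m)\frac{(\nu y)^m}{m!}.$$

From $\operatorname{Van}(y)=\det(y_i^{d-j})$, the coefficient of $y^p$ in $\operatorname{Van}(y)\,e^{s\sum_iy_i}$ is $s^{|p|-\binom d2}\operatorname{Van}(p)/p!$. Multiplying the identity by $\operatorname{Van}(y)$ and comparing coefficients of $y^\ell$ gives $U(\lambda)=T(\lambda)$.

Next suppose that $F$ is a polynomial. The expected number of $k$-subsets of $[L]$ is $N^k/k!$, so $\mathbb E\,U=F(X)$. The expected number of pairs $(S,S')$ with $|S\cap S'|=r$, $|S\setminus S'|=p$ and $|S'\setminus S|=p'$ is $N^{r+p+p'}/(r!\,p!\,p'!)$. Tracing out the copies outside $S\cap S'$ therefore gives

$$\mathbb E\,U^2=\sum_r\frac{\nu^r}{r!}\operatorname{tr}(X^{\otimes r}D_r^2),\qquad D_r=\sum_p\frac{(r+p)!}{p!}\operatorname{tr}_{r+1,\dots,r+p}\big(O_{r+p}(I\otimes X^{\otimes p})\big).$$

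The operators $D_r$ are Hermitian and permutation-invariant, and

$$F(X+G)=\sum_r\frac{\operatorname{tr}(D_rG^{\otimes r})}{r!}.$$

So each $M$ with $|M|=r$ corresponds to $r!/M!$ entries of $D_r$, all equal to $M!\,c_M$. It follows that

$$\mathbb E\,U^2=\sum_Mw_M|c_M|^2=\mathbb E\,|F(X+\sqrt\nu\,AZ)|^2,\tag{4}$$

where $Z$ has independent standard complex Gaussian entries. The last equality holds for every entire $F$, by Parseval's identity in polar coordinates.

For general $F$, apply (4) to the partial sums of $\sum_kF_k$ and to their differences. We have $\sum_k|F_k(W)|\le2e^{2d\|W\|}$, so dominated convergence shows that the corresponding estimators form a Cauchy sequence in $L^2$. For each value of $L$ they are eventually equal to $T$. Hence they converge to $T$ in $L^2$, and both identities pass to the limit. ∎

### 3.2 Perturbations that join distant eigenvalues

The next lemma allows a matrix entry to be as large as the square root of the gap that it spans.

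**Lemma 3.3.** *Let $Y=\operatorname{diag}(y)$ be real. Let $K$ be a matrix, and let $\sigma,\gamma$ be entrywise nonnegative matrices such that*

$$|K_{ij}|\le\sigma_{ij}|y_i-y_j|,\qquad|K_{ij}|\le\gamma_{ij}|y_i-y_j|^{1/2},\qquad\|\sigma\|\le\tfrac16.$$

*Then, for every matrix $R$, the matrix $Y+K+R$ is similar to $Y+E$ for some $E$ with*

$$\|E\|_F\le6\|\gamma^2\|_F+3\|R\|_F.$$

*Proof.* Call a path $i=j_0,j_1,\dots,j_m$ with $m\ge1$ *outgoing* if

$$0<|y_i-y_{j_1}|<\dots<|y_i-y_{j_m}|.$$

Give it the weight $\prod_{v=1}^mK_{j_{v-1}j_v}/(y_i-y_{j_v})$. Let $S_{il}$ be the total weight of the outgoing paths from $i$ to $l$.

Along an outgoing path, $|y_{j_{v-1}}-y_{j_v}|\le2|y_i-y_{j_v}|$. So the $v$-th factor has modulus at most $2\sigma_{j_{v-1}j_v}$. Thus $S$ is bounded entrywise by $\sum_{m\ge1}(2\sigma)^m$, and $\|S\|\le\frac12$.

Set $E_0=K+SK-(YS-SY)$. The entry $(YS-SY)_{il}$ is the sum over outgoing paths from $i$ to $l$ with the last denominator removed. Also, $K_{il}=0$ when $y_i=y_l$. The terms that survive in $(E_0)_{il}$ therefore consist of an outgoing path $i,j_1,\dots,j_m$ followed by a step $K_{j_ml}$ with $|y_i-y_l|\le|y_i-y_{j_m}|$.

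In such a term, both steps adjacent to $j_m$ span a gap of at most $2|y_i-y_{j_m}|$. Hence

$$\frac{|K_{j_{m-1}j_m}K_{j_ml}|}{|y_i-y_{j_m}|}\le2\gamma_{j_{m-1}j_m}\gamma_{j_ml}.$$

So $E_0$ is bounded entrywise by $2\sum_{m\ge1}(2\sigma)^{m-1}\gamma^2$, and $\|E_0\|_F\le3\|\gamma^2\|_F$. Finally,

$$(I+S)(Y+K+R)(I+S)^{-1}=Y+\big(E_0+(I+S)R\big)(I+S)^{-1}.$$

The claim follows from $\|I+S\|\le\frac32$ and $\|(I+S)^{-1}\|\le2$. ∎

### 3.3 Connected multigraphs

We regard $M$ as a directed multigraph with $M_{ij}$ edges from $i$ to $j$, where loops are allowed. Let $V(M)$ be the set of vertices incident to an edge.

Conjugating $G$ by a diagonal unitary does not change $F(X+G)$. So $c_M=0$ unless $M$ is *balanced*, meaning that each vertex has equal in-degree and out-degree. From now on, all multigraphs are balanced, and connected ones are nonempty. A connected balanced multigraph is strongly connected, and every balanced $M$ has $|V(M)|\le|M|$.

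Let $M$ be connected, with $V=V(M)$. Let $\xi_M$ be the coefficient of $G^M$ in $\Phi_V(X_V+G)$, where $X_V$ is the restriction of $X$ to $V$. Then $\xi_M$ is a symmetric signed measure on $\mathbb N^V$ of total mass zero.

Now let $M$ have components $M_1,\dots,M_r$. Restricting $G$ to be block diagonal and using the symmetry of $\tilde f$ gives

$$c_M=\int\tilde f\;d\Big(\xi_{M_1}\otimes\dots\otimes\xi_{M_r}\otimes\bigotimes_{i\notin V(M)}\operatorname{Poi}_{x_i}\Big).\tag{5}$$

Call a connected $M$ *low* if some $i\in V(M)$ has $x_i\le|M|$, and *high* otherwise. For high $M$, let $g_M=\xi_M/\Phi_V(X_V)$. This is a symmetric function of the coordinates in $V$, and $\mathbb E_P\,g_M=0$. For every bounded symmetric $h$ on $\mathbb N^V$, we have $\int h\,d\xi_M=\mathbb E_P[h\,g_M]$. Define

$$\omega(M)=\begin{cases}w_M\|\xi_M\|_{\ell^1}^2&\text{if }M\text{ is low},\\[2pt] w_M\|g_M\|_{L^2(P)}^2&\text{if }M\text{ is high}.\end{cases}$$

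**Lemma 3.4.** *Let $M$ be connected with $|M|=k$. Let $\Gamma=\{(i,j):M_{ij}>0\}$, and let $t_i^+$ and $t_i^-$ be the out-degree and in-degree of $i$ in $\Gamma$. Then*

$$\omega(M)\le(C_1\nu)^k\prod_iu_i^{\deg_M(i)}\prod_{(i,j)\in\Gamma}\frac{\sqrt{t_i^+t_j^-}}{1+\Delta_{ij}}.$$

*Proof.* All matrices in this proof are restricted to $V=V(M)$. Let $b_i=\max\{1,a_i\}$ and $B=\operatorname{diag}(b)$. For $e=(i,j)\in\Gamma$, put

$$\theta_e=\sqrt{t_i^+t_j^-},\qquad r_e^2=\max\Big\{M_e,\ \frac{\Delta_e}{6\theta_e}\Big\}.$$

Call $e$ *long* if $\Delta_e>6\theta_eM_e$, and *short* otherwise. Let $H$ be any matrix supported on $\Gamma$ with $|H_e|=r_e$.

**Step 1: locating the eigenvalues of $X+HB$.** Consider

$$Y=\begin{pmatrix}0&A\\A&0\end{pmatrix},\qquad Y'=\begin{pmatrix}0&XB^{-1}+H\\B&0\end{pmatrix}.$$

The eigenvalues of $Y$ are $\pm a_i$. Those of $Y'$ are $\pm\sqrt{\mu_i}$, where the $\mu_i$ are the eigenvalues of $X+HB$.

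Write $Y'=Y+K+R$, where $K$ contains the entries of $H$ on long edges. The short edges have $\sum r_e^2\le k$. Moreover, $|x_i/b_i-a_i|\le1$, $|b_i-a_i|\le1$ and $|V|\le k$. Hence $\|R\|_F\le3\sqrt k$.

In the eigenbasis $(e_i,\pm e_i)/\sqrt2$ of $Y$, each long edge $e$ gives four entries of $K$. They have modulus $r_e/2$, and each spans a gap of at least $\Delta_e$. A long edge satisfies

$$r_e\le\frac{\Delta_e}{6\theta_e},\qquad r_e\le\theta_e^{-1/2}\Delta_e^{1/2}.$$

Let $\sigma_0$ and $\gamma_0$ be the matrices supported on $\Gamma$ with entries $\theta_e^{-1}$ and $\theta_e^{-1/2}$. Let $J$ be the $2\times2$ matrix with all entries $\frac12$. Then the entrywise hypotheses of Lemma 3.3 hold with $\sigma=\frac16\sigma_0\otimes J$ and $\gamma=\gamma_0\otimes J$.

By Cauchy–Schwarz, for all vectors $p,p'$,

$$\sum_{(i,j)\in\Gamma}\frac{|p_i||p'_j|}{\sqrt{t_i^+t_j^-}}\le\|p\|\,\|p'\|.$$

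So $\|\sigma\|\le\frac16$. Two vertices $i,i'$ have at most $\sqrt{t_i^+t_{i'}^+}$ common out-neighbors. Hölder's inequality for Schatten norms, followed by Cauchy–Schwarz, gives

$$\|\gamma^2\|_F^2\le\|\gamma_0\gamma_0^{\mathsf T}\|_F^2\le\sum_{i,i'}\sqrt{t_i^+t_{i'}^+}\sum_j(\gamma_0)_{ij}^2(\gamma_0)_{i'j}^2=\sum_jt_j^-\le k.$$

By Lemma 3.3, $Y'$ is similar to $Y+E$ with $\|E\|_F\le15\sqrt k$. Now apply Lemma 2.3, listing the eigenvalues of $Y'$ so that the second half is the negative of the first half in reverse order. After reindexing the $\mu_i$, we obtain

$$\mu_i=(a_i+\delta_i)^2,\qquad\sum_{i\in V}|\delta_i|^2\le225k.\tag{6}$$

**Step 2: bounding the measure.** Since $|\mu_i|-\operatorname{Re}\mu_i=2(\operatorname{Im}\delta_i)^2$, equations (1) and (6) give

$$\|\Phi_V(X+HB)\|_{\ell^1}\le e^{450k}.$$

If $M$ is high, then $|\delta_i|\le15\sqrt k\le15a_i$, and so $|\mu_i-x_i|^2/x_i\le17^2|\delta_i|^2$. Symmetrizing both measures replaces their density ratio by a conditional expectation, which does not increase its $L^2$ norm. By (1) and (6),

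$$\big\|\Phi_V(X+HB)/\Phi_V(X)\big\|_{L^2(P)}\le e^{O(k)}.$$

**Step 3: Cauchy's estimate.** As $M$ is balanced, the coefficient of $H^M$ in $\Phi_V(X+HB)$ is $\xi_M\prod_ib_i^{\deg_M(i)}$. Apply Cauchy's formula on the torus $|H_e|=r_e$, in the norm used to define $\omega(M)$. Since $x_i/b_i^2=u_i$, this gives

$$\omega(M)\le e^{O(k)}\,\nu^k\prod_iu_i^{\deg_M(i)}\prod_{e\in\Gamma}\frac{M_e!}{r_e^{2M_e}}.$$

Because $r_e^2\ge M_e$,

$$\frac{M_e!}{r_e^{2M_e}}\le\frac{M_e}{r_e^2}=\min\Big\{1,\frac{6M_e\theta_e}{\Delta_e}\Big\}\le\frac{12M_e\theta_e}{1+\Delta_e}.$$

The lemma follows from $\prod_e12M_e\le24^k$. ∎

**Lemma 3.5.** *For every $i\in[d]$ and $k\ge1$,*

$$\sum_{\substack{M\text{ connected}\\ i\in V(M),\ |M|=k}}\omega(M)\le u_i\,(C_2\nu)^k\kappa^{k-1}.$$

*Proof.* By the AM–GM inequality and $t^t\le e^tt!$,

$$\prod_{(v,j)\in\Gamma}\sqrt{t_v^+t_j^-}=\Big(\prod_v(t_v^+)^{t_v^+}\prod_v(t_v^-)^{t_v^-}\Big)^{1/2}\le\frac{e^k}2\Big(\prod_vt_v^+!+\prod_vt_v^-!\Big).$$

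Insert this into Lemma 3.4. Transposing $M$ exchanges $t^+$ with $t^-$ and preserves the other factors, so the two resulting sums are equal. We keep the one with $t^+$.

Since $M$ is balanced and $u_j\le1$, we have $\prod_ju_j^{\deg_M(j)}\le\prod_{(v,j)\in\Gamma}u_j$. At most $2^k$ multigraphs with $k$ edges have a given support $\Gamma$. So the sum in the lemma is at most $(2eC_1\nu)^k\sum_{s=1}^k\Sigma_s$, where

$$\Sigma_s=\sum_\Gamma\prod_vt_v^+!\prod_{(v,j)\in\Gamma}\frac{u_j}{1+\Delta_{vj}},$$

and $\Gamma$ ranges over strongly connected digraphs that have $s$ edges and contain $i$.

The factor $\prod_vt_v^+!$ counts the ways to order the out-edges at each vertex. Given such orders, a breadth-first search from $i$ lists all $s$ edges. The ordered digraph is determined by two pieces of data:

- the successive out-degrees, which form a composition of $s$;
- the list of heads $j_1,\dots,j_s$.

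The tail of each edge is determined by the composition and the earlier heads.

At least one head equals $i$. Fix the composition and the position of one such head, which can be done in at most $s2^s$ ways. That edge contributes at most $u_i$. Sum over the other heads from last to first. By Fact 2.1, each of these sums is at most $\kappa$. Therefore $\Sigma_s\le s2^su_i\kappa^{s-1}$.

Finally, $\kappa\ge\frac12$ implies $\kappa^{s-1}\le2^k\kappa^{k-1}$, which completes the proof. ∎

### 3.4 Proof of Theorem 3.1

By Lemma 3.2, it remains to show that $\sum_{M\ne0}w_M\|c_M\|^2=O(\nu\kappa)$ when $\nu\kappa$ is below a sufficiently small universal constant. Lemma 3.5 and Fact 2.1 give

$$\tau:=\max_i\sum_{\substack{M\text{ connected}\\ i\in V(M)}}2^{|M|}\omega(M)=O(\nu)=O(\nu\kappa),$$

$$\tau_0:=\sum_{M\text{ connected, low}}\omega(M)\le\sum_{k\ge1}(1+\sqrt k)(C_2\nu\kappa)^k=O(\nu\kappa).$$

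We may assume $\tau\le\ln2$. Extend $\omega$ multiplicatively over components, with $\omega(0)=1$. Note that $w_M$ is also multiplicative over components.

**High components.** Let $\mathcal H$ be the set of nonzero multigraphs whose components are all high. For $M\in\mathcal H$, let $g_M$ be the product of the functions attached to its components, and put $\psi_M=\sqrt{w_M}\,g_M$. By independence, $\|\psi_M\|_{L^2(P)}^2=\omega(M)$.

If some component of $M'$ is disjoint from $V(M)$, then $\langle\psi_M,\psi_{M'}\rangle=0$. Indeed, that component contributes an independent factor of mean zero.

Set $p_M=2^{|M|}\sqrt{\omega(M)}$, and discard those $M$ with $\omega(M)=0$. Then

$$\begin{aligned}\sum_{M'\in\mathcal H}|\langle\psi_M,\psi_{M'}\rangle|\,p_{M'}&\le\sqrt{\omega(M)}\sum_{\substack{M'\in\mathcal H:\text{ every component}\\ \text{of }M'\text{ meets }V(M)}}2^{|M'|}\omega(M')\\ &\le\sqrt{\omega(M)}\,\big(e^{\tau|V(M)|}-1\big)\\ &\le2\tau\,p_M.\end{aligned}$$

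The last step uses $|V(M)|\le|M|$ and the convexity bound $e^{\tau k}-1\le\frac{\tau}{\ln2}(2^k-1)$. By the Schur test, the Gram matrix of $(\psi_M)_{M\in\mathcal H}$ has norm at most $2\tau$. Equivalently,

$$\sum_{M\in\mathcal H}w_M\big\|\mathbb E_P[h\,g_M]\big\|^2\le2\tau\,\mathbb E_P\|h\|^2\tag{7}$$

for every scalar $h\in L^2(P)$. Summing over coordinates extends (7) to Hilbert-valued $h$.

**Low components.** Write $M=M_{\rm lo}+M_{\rm hi}$, separating the low components from the high ones. Fix $M_{\rm lo}$. Let $h$ be the result of integrating $\tilde f$ against the measures $\xi$ of the components of $M_{\rm lo}$. Then $h$ is a symmetric function of the remaining coordinates, and

$$w_{M_{\rm lo}}\sup\|h\|^2\le4\,\omega(M_{\rm lo}).$$

By (5), $c_M=\mathbb E_P[h\,g_{M_{\rm hi}}]$, where $g_0=1$. The term $M_{\rm hi}=0$ contributes at most $4\omega(M_{\rm lo})$. By (7), the other terms together contribute at most $8\tau\,\omega(M_{\rm lo})$.

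Since $\sum_{M_{\rm lo}}\omega(M_{\rm lo})\le e^{\tau_0}$, we conclude that

$$\sum_{M\ne0}w_M\|c_M\|^2\le4(e^{\tau_0}-1)+8\tau e^{\tau_0}=O(\nu\kappa).\qquad∎$$

## 4 Lower Bounds

### 4.1 Arbitrary estimators

**Theorem 4.1.** *For every sufficiently large integer $k$ and every $n\ge k$, there are two spectra with $\kappa_n\le k$ such that:*

1. *a label-invariant tester distinguishes them from $n$ classical samples with probability at least $2/3$;*
2. *distinguishing them with probability at least $2/3$ in an unknown eigenbasis requires $\Omega(nk)$ copies.*

*Proof.* Let $p=k/(2n)$, $r_1=\lfloor k^2/200\rfloor$ and $r_2=k^2$. For $b\in\{1,2\}$, take the spectrum in dimension $k^2+1$ with one heavy eigenvalue $1-p$ and $r_b$ light eigenvalues $p/r_b$. Both spectra have $\kappa_n\le1+np\le k$.

The classical tester checks whether at least two symbols are repeated.

- For $b=2$, some light symbol is repeated with probability at most $n^2p^2/(2r_2)=1/8$.
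- For $b=1$, with probability $1-o(1)$ as $k\to\infty$, the heavy symbol is repeated and at least $k/4$ samples are light. These light samples are all distinct with probability at most $\exp\big(-\frac k4(\frac k4-1)/(2r_1)\big)<0.01$.

For the quantum bound we follow the argument of [CLW25]. Let $\rho_b$ have the $b$-th spectrum, with a fixed heavy eigenvector and a Haar-random eigenbasis on its orthogonal complement. Expand $\mathbb E\,\rho_b^{\otimes N}$ according to the set of copies that lie in the complement. On a set of size $j$, the two Haar averages are scalar on each isotypic subspace. They therefore differ in trace norm by $\|\mathrm{SW}^j_{r_1}-\mathrm{SW}^j_{r_2}\|_1$.

This difference is at most $2\sqrt2\,j/r_1$, by Lemma 2.2 if $j\le r_1$ and trivially otherwise. Averaging over $j\sim\operatorname{Bin}(N,p)$ gives

$$\big\|\mathbb E\,\rho_1^{\otimes N}-\mathbb E\,\rho_2^{\otimes N}\big\|_1\le\frac{2\sqrt2\,Np}{r_1}.$$

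By the Helstrom bound, success probability $2/3$ requires the left side to be at least $2/3$. Hence $N=\Omega(r_1/p)=\Omega(nk)$. ∎

### 4.2 The unbiased estimator

In Theorem 4.1, the crowded eigenvalues are smaller than $1/n$. The next result shows that our estimator also needs $\Omega(n\kappa)$ copies when the crowded eigenvalues are large.

**Proposition 4.2.** *Let $\rho=I/d$ and $N>n\ge d$, so that $\kappa=d$. There is a symmetric $\tilde f:\mathbb N^d\to[-1,1]$ for which the output of Algorithm 1 has variance at least $(c\,nd/N)^d$, where $c>0$ is universal.*

*Proof.* Let $x=n/d\ge1$ and $h(m)=\mathbf 1[m>x]-\Pr[\operatorname{Poi}_x>x]$. Take $\tilde f(m)=\prod_ih(m_i)$. Then $F(W)=\det\varphi(W)$, where $\varphi(z)=\sum_mh(m)\operatorname{Poi}_z(m)$.

We have $\varphi(x)=0$ and $\varphi'(x)=\operatorname{Poi}_x(\lfloor x\rfloor)=\Omega(x^{-1/2})$. So the part of $F(xI+G)$ of degree $d$ is $\varphi'(x)^d\det G$. By Lemma 3.2, the $d!$ permutation matrices contribute $d!\,(\nu x\varphi'(x)^2)^d\ge(c\nu d)^d$ to the variance. ∎

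## 5 Applications

### 5.1 Testing and estimation

**Corollary 5.1.** *Let $\mathcal P$ be a permutation-closed set of distributions on $[d]$, and let $\phi:\mathcal P\to\mathbb R^p$ be permutation-invariant. Suppose that, on all of $\mathcal P$, $n$ classical samples suffice to estimate $\phi$ to $\ell_1$ error $\varepsilon$ with probability at least $2/3$.*

*Then for every $N>n$ there is an estimator that uses at most $2N$ copies and has the following guarantee. If the spectrum $\alpha$ of $\rho$ lies in $\mathcal P$ and $N\ge C_3\,n\kappa_n(\alpha)$, it estimates $\phi(\alpha)$ to $\ell_1$ error $25\varepsilon$ with probability at least $2/3$.*

Testing is the special case $\phi\in\{0,1\}$ and $\varepsilon=1/100$.

*Proof.* The kernel $\exp(-\|y-y'\|_1/(10\varepsilon))$ is positive definite on $\mathbb R^p$. So it equals $\langle v_y,v_{y'}\rangle$ for unit vectors $v_y$ in a real separable Hilbert space.

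Run the classical estimator after randomly reordering the samples and relabeling the symbols, and call its output $\hat y$. Let $f$ be the conditional mean of $v_{\hat y}$ given the samples. Then $f$ is an $n$-sample statistic, and

$$\langle\mathbb E_\alpha f,\,v_{\phi(\alpha)}\rangle\ge\tfrac23e^{-0.1}>0.6.$$

On the other hand, whenever $\|y-\phi(\alpha)\|_1>25\varepsilon$,

$$\langle\mathbb E_\alpha f,\,v_y\rangle\le\tfrac13+\tfrac23e^{-2.4}<0.4.$$

By Theorem 1.1 and Markov's inequality, $\|\hat f-\mathbb E_\alpha f\|\le0.1$ with probability at least $2/3$, provided $C_3$ is large enough. Output any $y$ with $\langle\hat f,v_y\rangle\ge\frac12$. On this event such a $y$ exists, and every such $y$ is within $25\varepsilon$ of $\phi(\alpha)$. ∎

### 5.2 Traces of quantum state powers

For constant $q$, the minimax upper bounds of [JVHW15] show that $\sum_i\alpha_i^q$ can be estimated to additive error $\varepsilon\le\frac12$, with probability at least $2/3$, from

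$$n=\begin{cases}O\Big(\dfrac{d^{1/q}}{\varepsilon^{1/q}\log d}\Big)&\text{if }0<q\le\frac12\text{ and }\varepsilon\ge d^{-O(1)},\\[10pt] O\Big(\dfrac{d^{1/q}}{\varepsilon^{1/q}\log d}+\dfrac{d^{2-2q}}{\varepsilon^2}\Big)&\text{if }\frac12<q<1,\\[10pt] O\Big(\dfrac1{\varepsilon^{1/(q-1)}\log(1/\varepsilon)}\Big)&\text{if }1<q<\frac32\end{cases}$$

classical samples.

**Corollary 5.2.** *In these three cases, $\operatorname{tr}(\rho^q)$ can be estimated to additive error $\varepsilon$ using, respectively,*

$$O\Big(\frac{d^{1+1/q}}{\varepsilon^{1/q}\log d}\Big),\qquad O\Big(\frac{d^{1+1/q}}{\varepsilon^{1/q}\log d}+\frac{d^{3-2q}}{\varepsilon^2}\Big),\qquad O\Big(\frac1{\varepsilon^{2/(q-1)}\log^2(1/\varepsilon)}\Big)$$

*copies of $\rho$.*

*Proof.* Apply Corollary 5.1 with classical error $\varepsilon/25$. By Fact 2.1, we may use $\kappa\le d$ in the first two cases and $\kappa\le n$ in the third. ∎
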